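# Communication Complexity of Adapting to an Unknown Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob hold unlimited iid samples of $\rho$-correlated Gaussian or $\pm1$ variables, and Bob estimates $\rho$ after $k$ nats of communication. Hadar, Liu, Polyanskiy and Shayevitz showed that a single message asymptotically attains the minimax risk $1/(2k)$, and that a message tuned to $\rho$ attains $(1-\rho^2)^2/(2k)$ near $\rho$. We ask how well one message can do at several correlations at once.

We find the exact tradeoff between the two guarantees: subject to a worst-case risk of $A/(2k)$, the best local risk is $\frac{(1-\rho^2)^2}{2k(1-\rho^2/A)}$. We also find the exact one-way Bayes risk when $\rho^2$ has a nonincreasing prior density. For uniform $\rho$ it is $1/(3k)$, whereas interaction attains $4/(15k)$. Matching the tuned risk on all of $[-r,r]$ multiplies the length of the message by a factor between $1+\operatorname{artanh}r^2$ and $2+\operatorname{artanh}r^2$. The protocol achieving this points to samples that are unusually small, as well as to large ones. Our lower bounds compare Fisher information with entropy production along the noise semigroup. As an application, we obtain the leading constant in the one-way cost of approximating Hamming distance over a wide range.

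## 1 Introduction

A party who compresses data for a remote statistician usually has to choose the compression without knowing the parameter being estimated. If the best compression depends on that parameter, a short conversation solves the problem: the parties first locate the parameter roughly, and then use the appropriate protocol. A message that is stored or broadcast has no such opportunity. It has to serve all values of the parameter.

We study the cost of this restriction in the model of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19]. Alice and Bob see the two coordinates of arbitrarily many iid pairs with unknown correlation $\rho$. With $k$ nats of interactive communication, the minimax quadratic risk is $(1+o(1))/(2k)$. It is attained by the one-way protocol of Hadar and Shayevitz [HS18], in which Alice sends the index of her largest sample. That protocol has risk about $(1-\rho^2)/(2k)$. If $\rho$ is approximately known, binning the index improves the risk to $(1-\rho^2)^2/(2k)$. Remark 1 of [HLPS19] notes that the binned protocol may perform poorly away from its design point, and repairs it by interaction.

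Is the interaction necessary? More generally, which risk curves can a single message attain? We show that interaction is necessary. We solve two versions of the second question exactly: the tradeoff between global and local risk, and the Bayes problem for a class of priors that includes the uniform one. For an arbitrary target curve we determine the communication within a factor of two. For the curve $(1-\rho^2)^2$ we determine the multiplicative overhead up to an additive $1$.

Estimation under a rate constraint goes back to Zhang and Berger [ZB88] and Ahlswede and Burnashev [AB90]; see the survey [HA98]. Amari [Ama11] showed that no single linear-threshold encoder of a binary source is best at every correlation. For unrestricted encoders, [HLPS19] bounds Bob's Fisher information by $2k/(1-|\rho|)^2$. Such a bound treats each $\rho$ separately, so it could not reveal a conflict between different correlations even if it were sharp.

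Our lower bound ties all correlations together. As noise is added to Alice's samples, their mutual information with her message falls from at most $k$ to zero. Informally,

$$
\begin{array}{c}
\textbf{Fisher information at a given noise level}\\
\lesssim\\
\textbf{harmonic mean of the rate of information loss up to that level.}
\end{array}
$$

Every correlation therefore draws on the same budget.

The differential inequality behind this bound comes from the literature on thermodynamic uncertainty relations [BS15]. Ito and Dechant [ID20] bounded the decay of Fisher information in terms of entropy production for relaxing diffusions. Nishiyama and Hasegawa [NH25] gave a time-integrated bound that also covers jump processes. We prove the version we need on the hypercube and combine it with convex entropy decay, as studied in [CDP09]. Our contribution is the resulting constraint on messages, the protocols that meet it, and the solution of the estimation problems above.

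Interaction is known to help in other distributed estimation problems. Liu [Liu21] obtained a logarithmic gain in two-party density estimation, by way of highly biased binary sources. Cai and Wei [CW22] showed that it helps in adapting to an unknown variance, when many machines sample the same Gaussian. Here we obtain a first-order gain for the symmetric binary and Gaussian sources, for which the minimax risk shows none.

*Organization.* Section 2 states the results and Section 3 collects background. Section 4 passes between the binary and Gaussian cases. Sections 5 and 6 prove the general upper and lower bounds, and Section 7 evaluates them. Section 8 proves the Fisher information inequality.

## 2 Main results

Alice observes $\mathbf X$ and Bob observes $\mathbf Y$, where $(X_i,Y_i)_{i\le n}$ are iid with correlation $\rho\in[-1,1]$. In the *binary case* the marginals are uniform on $\{\pm1\}$. In the *Gaussian case* the pair is jointly Gaussian with standard marginals. All theorems hold in both cases.

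A *scheme* consists of a finite but unrestricted $n$, a countably valued message $W$ computed from $\mathbf X$, and an estimate $\hat\rho(W,\mathbf Y)\in[-1,1]$. Private randomness is allowed. Schemes are thus always one-way. A scheme is *$k$-nat* if $H(W)\le k$; for bits, replace $k$ by $k\ln2$. We write
$$R_\rho=\mathbb E_\rho(\hat\rho-\rho)^2,\qquad s=\rho^2 .$$
The *global risk* is $\sup_\rho R_\rho$. The *local risk at $\rho$* is $\sup_{|\rho'-\rho|\le\delta}R_{\rho'}$, where $\delta=\delta_k$ is any fixed sequence with $\delta\to0$ and $k\delta^2\to\infty$. Limits are taken as $k\to\infty$. A *prior* is a lower semicontinuous probability density on $(-1,1)$.

**Theorem 1 (Upper bounds).** *Let $G:[0,1]\to(0,\infty)$ be nondecreasing, let $\beta\ge0$ and $0<\eta<1$, and suppose that*
$$\int_0^1G(u)\,du+\beta\,\frac{\ln(1/\eta)-1+\eta}{(1-\eta)^2}\le1. \tag{1}$$
*Then there are schemes with at most $e^k$ possible messages such that, uniformly in $\rho\in[-1,1]$,*
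$$2kR_\rho\le(1-s)\left(G(s)+\frac{2\beta s}{1-s+2\eta s}\right)^{-1}+o(1). \tag{2}$$

**Remark 1.** The choice $G\equiv1$, $\beta=0$ gives the risk of [HS18]. A general $G$ superposes binned protocols of [HLPS19] with different design points, in the spirit of layered coding for uncertain side information [HB85]. The term with $\beta$ comes from a different protocol, in which Alice points to a block of samples of small norm.

For the converse, call $g:(0,1)\to[0,\infty)$ an *allocation* if it is nondecreasing and $\int_0^1g\le1$. With the convention $1/0=\infty$, define
$$V_g(s)=s\int_s^1\frac{du}{u^2g(u)}\quad(0<s<1),\qquad V_g(0)=\frac1{g(0+)}. \tag{3}$$

**Theorem 2 (Lower bounds).** *Every sequence of $k$-nat schemes with $k\to\infty$ has a subsequence along which, for a single allocation $g$,*
$$\liminf\ 2k\sup_{|\rho'-\rho|\le\delta}R_{\rho'}\ \ge\ V_g(\rho^2)\qquad\text{for every }\rho\in(-1,1), \tag{4}$$
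$$\liminf\ 2k\int R_\rho\,p(\rho)\,d\rho\ \ge\ \int V_g(\rho^2)\,p(\rho)\,d\rho\qquad\text{for every prior }p. \tag{5}$$

The next three theorems follow by comparing these bounds.

**Theorem 3 (Global versus local risk).** *Fix $A\ge1$ and $\rho\in(-1,1)$. Among sequences of $k$-nat schemes with global risk at most $(A+o(1))/(2k)$, the optimal local risk at $\rho$ is*
$$\frac1{2k}\left(\frac{(1-\rho^2)^2}{1-\rho^2/A}+o(1)\right).$$

At $A=1$ the constant is $1-\rho^2$. Thus the protocol of [HS18] is asymptotically best at every $\rho$ among minimax schemes. As $A\to\infty$ the constant decreases to that of the tuned protocol. Constrained problems of this kind are classical in statistics [Bic83].

**Theorem 4 (Bayes risk).** *Let $p$ be a prior under which $\rho^2$ has a nonincreasing density on $(0,1)$. The optimal Bayes risk of $k$-nat schemes is*
$$\frac{\mathbb E_p[1-\rho^2]+o(1)}{2k}.$$
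*For the priors $p\propto|\rho|^\alpha$ with $\alpha>-1$, this formula holds if and only if $\alpha\le1$.*

Interactive protocols attain $2kR_\rho\le(1-\rho^2)^2+o(1)$ at all $\rho$ simultaneously; see [HLPS19, Remark 1] and Remark 3 below. Under the uniform prior their Bayes risk is at most $(4+o(1))/(15k)$, against $(1+o(1))/(3k)$ for the best single message.

Next fix $0<r<1$ and a continuous target curve $v:[-r,r]\to(0,\infty)$. Set
$$C_k(v)=\inf_{k\text{-nat schemes}}\ \sup_{|\rho|\le r}\frac{2kR_\rho}{v(\rho)},\qquad N(v)=\int_0^1\max_{\rho^2\le\min(u,r^2)}\frac{1-\rho^2}{v(\rho)}\,du .$$

**Theorem 5 (Price of adaptation).**

*(a) For every $v$, we have $\frac12N(v)-o(1)\le C_k(v)\le N(v)+o(1)$. Neither of the constants $\frac12$ and $1$ can be improved.*

*(b) For $v(\rho)=(1-\rho^2)^2$,*
$$1+\operatorname{artanh}r^2-o(1)\ \le\ C_k(v)\ \le\ 2+\operatorname{artanh}r^2+o(1).$$

In (b) we have $N(v)=1+\ln\frac1{1-r^2}$. The price is therefore $1+r^2+O(r^4)$ for small $r$, and $\frac12\ln\frac1{1-r}+O(1)$ as $r\to1$. In the latter regime, Theorem 1 with $\beta=0$ would need twice as much communication. We do not determine the exact price for fixed $r$, or the exact set of attainable risk curves.

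**Remark 2 (Further cases of equality).** Choose $\beta$ so that $g(u)=\beta u/(1-(1-\eta)u)$ has integral $1$. That integral is the second term of (1), and
$$V_g(s)=\frac{(1-s)(1-s+2\eta s)}{2\beta s}.$$
This is (2) in the limit $G\to0$. For each $\eta$, the small-norm protocol thus meets the lower bound at every $\rho\ne0$. By the equality case of Lemma 6(c), no sequence of schemes improves its asymptotic local risk at one correlation without worsening it at another.

Finally, let $K(\varepsilon,\Lambda)$ be the least $k$ with the following property. For every $n$, some one-way public-coin protocol with at most $e^k$ messages outputs $\hat D$ with $\mathbb E(\hat D/D-1)^2\le\varepsilon^2$, for all inputs $x,y\in\{\pm1\}^n$ at Hamming distance $D\ge n/\Lambda$.

**Corollary 1 (Hamming distance).** *For fixed $\Lambda>2$, as $\varepsilon\to0$,*
$$\ln\Lambda-\ln4-o(1)\ \le\ \varepsilon^2K(\varepsilon,\Lambda)\ \le\ \ln\Lambda+4+o(1).$$

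The logarithmic overhead in one-way norm estimation is known up to a constant factor [KNW10]. Corollary 1 identifies the cost as $\varepsilon^{-2}(\log_2\Lambda+O(1))$ bits. To leading order this is the size of the sketch of Alon, Matias and Szegedy [AMS99] with $2/\varepsilon^2$ counters, each kept to $\frac12\log_2\Lambda$ bits.

## 3 Preliminaries

### 3.1 Notation

Logarithms are natural unless marked otherwise. The law of $W$ does not depend on $\rho$. We often use Chebyshev's integral inequality: for two nonnegative nonincreasing functions on an interval, the mean of their product is at least the product of their means. Infinite values are handled by truncation.

### 3.2 The noise semigroup

On $\{\pm1\}^n$ let
$$L\phi(y)=\frac12\sum_{i=1}^n\big(\phi(y^{\oplus i})-\phi(y)\big),$$
where $y^{\oplus i}$ is $y$ with coordinate $i$ flipped. For the binary source with $\rho=e^{-t}$, we have $e^{tL}\phi(y)=\mathbb E[\phi(\mathbf X)\mid\mathbf Y=y]$.

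### 3.3 Fisher information and the van Trees inequality

Consider a binary scheme with finitely many messages, and discard those of probability zero. The probabilities $P_\rho(w,y)$ are then polynomials in $\rho$, positive on $(-1,1)$. Bob's Fisher information is
$$\mathrm I_F(\rho)=\sum_{w,y}\frac{(\partial_\rho P_\rho(w,y))^2}{P_\rho(w,y)}.$$
It is even in $\rho$, because negating $\mathbf Y$ negates $\rho$.

Let $\lambda_\delta(x)=\delta^{-1}\cos^2(\pi x/2\delta)$ for $|x|\le\delta$, and let $*$ denote convolution.

**Lemma 1 (van Trees; see [GL95]).** *For such a scheme, if $[\rho-\delta,\rho+\delta]\subset(-1,1)$, then*
$$(R*\lambda_\delta)(\rho)\ge\frac1{\pi^2/\delta^2+(\mathrm I_F*\lambda_\delta)(\rho)}.$$

## 4 Reduction between the binary and Gaussian cases

We use uniform versions of the central limit reduction in [HLPS19, Lemma 4]. They let us prove the lower bounds for binary sources and the upper bounds for Gaussian ones.

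**Lemma 2.**

*(a) Given a $k$-nat scheme in either case and $\epsilon>0$, there is a binary $(k+1)$-nat scheme with finitely many messages whose risk is within $\epsilon$ of the original for $|\rho|\le1-\epsilon$.*

*(b) Suppose a deterministic Gaussian scheme has finitely many messages. Suppose also that its encoder and each map $\hat\rho(w,\cdot)$ are continuous almost everywhere. Then there are binary schemes with the same message set whose risks converge to its risk uniformly on $[-1,1]$.*

*Proof.* The parties can replace each Gaussian pair by the normalized sum of $m$ binary pairs. If the binary correlation $\rho_m$ tends to $\rho$, these sums converge weakly to the Gaussian pair with correlation $\rho$.

In (b), the discontinuity set of the estimate is null for every $\rho\in[-1,1]$, since both marginals are standard Gaussian. So the binary risk at $\rho_m$ tends to the Gaussian risk at $\rho$. The Gaussian risk is continuous for the same reason, and compactness gives uniform convergence.

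In (a), first merge all but finitely many messages. This does not increase the entropy, and it changes the risk by an arbitrarily small amount, uniformly in $\rho$. In the Gaussian case, also add independent $\mathcal N(0,a^2)$ noise to each normalized sum. For fixed $a$, Scheffé's lemma turns the weak convergence into convergence in total variation, uniformly in $\rho$ by compactness. As $a\to0$, the noisy Gaussian pair tends to the noiseless one in total variation, uniformly for $|\rho|\le1-\epsilon$. The risk and the entropy of a finitely valued message are both continuous in total variation. ∎

## 5 Proof of the upper bounds (Theorem 1)

We work in the Gaussian case. Error terms are uniform in $\rho$.

### 5.1 Pointing to a large sample

Alice takes $m=\lceil e^\ell\rceil$ samples and finds the index $i^*$ of the largest. Put $Z=Y_{i^*}/\mathbb EX_{i^*}$. As $\ell\to\infty$, we have $\mathbb EX_{i^*}=(1+o(1))\sqrt{2\ell}$ and $\operatorname{Var}X_{i^*}=O(1/\ell)$; see [HS18, proof of Theorem 1]. Moreover $Y_{i^*}=\rho X_{i^*}+\sqrt{1-s}\,\xi$, with $\xi$ an independent standard Gaussian. Hence
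$$\mathbb EZ=\rho,\qquad\operatorname{Var}Z=\frac{1-s+o(1)}{2\ell}. \tag{6}$$
The maximum is a 1-Lipschitz function, so $Y_{i^*}-\mathbb EY_{i^*}$ is sub-Gaussian with variance proxy $1$.

The following is the binning step of [HLPS19], in a form valid at all correlations above the design point.

**Lemma 3.** *Fix $0<x<1$ and $\gamma>0$. Suppose Alice sends $i^*$ modulo $\lceil e^{(1-x)\ell}\rceil$, and Bob selects the index in that residue class with the largest $|Y_i|$. If $s\ge x+\gamma/2$, he recovers $i^*$ except with probability $e^{-\Omega(\ell)}$.*

*Proof.* Let $T=\sqrt{2\ell(x+\gamma/4)}$. The sub-Gaussian bound gives $\mathbb P(|Y_{i^*}|\le T)=e^{-\Omega(\ell)}$. For $i\ne j$, exchangeability gives
$$\mathbb P(i^*=j,\ |Y_i|>T)\le\frac{\mathbb P(|Y_i|>T)}{m-1}\le\frac{2e^{-T^2/2}}{m-1}.$$
There are $O(me^{x\ell})$ pairs $(i,j)$ lying in a common class. A wrong index in Alice's class therefore has $|Y_i|>T$ with probability $O(e^{-\gamma\ell/4})$. ∎

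### 5.2 Pointing to a small block

Alice divides her samples into blocks of length $d$ and selects the first whose squared norm $S$ is at most $\eta d$. Let $S'$ be the squared norm of Bob's corresponding block, and put
$$Q=\frac{d-S'}{d-\mathbb ES}.$$

**Lemma 4.** *As $d\to\infty$,*
$$\mathbb EQ=s,\qquad\operatorname{Var}Q=\frac{2(1-s)(1-s+2\eta s)+o(1)}{(1-\eta)^2d}. \tag{7}$$
*Except with probability $e^{-d}$, the selected index lies in a fixed set whose size has logarithm $\frac d2(\ln(1/\eta)-1+\eta)+o(d)$.*

*Proof.* By Cramér's theorem, a block qualifies with probability
$$q=\exp\left(-\tfrac d2(\ln(1/\eta)-1+\eta)+o(d)\right).$$
A search through $\lceil d/q\rceil$ blocks fails with probability at most $e^{-d}$.

The density of $S$ is proportional to $z^{d/2-1}e^{-z/2}$ on $(0,\eta d]$. Its logarithmic derivative is at least $\frac{d/2-1}{\eta d}-\frac12$, which tends to a positive constant. Thus $\eta d-S$ is stochastically dominated by a fixed exponential variable. It follows that $\mathbb ES=\eta d-O(1)$ and $\operatorname{Var}S=O(1)$.

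Conditioning on Alice's block gives
$$\mathbb ES'=s\,\mathbb ES+(1-s)d,$$
$$\operatorname{Var}S'=s^2\operatorname{Var}S+4s(1-s)\,\mathbb ES+2(1-s)^2d.$$
These imply (7). ∎

### 5.3 Combining the estimates

Fix $\gamma>0$ with $1/\gamma$ an integer, and extend $G$ by the value $G(1)$ beyond $1$. Define
$$a_0=G(3\gamma),\qquad a_j=G((j+3)\gamma)-G((j+2)\gamma)\quad(1\le j<1/\gamma).$$
Let $\chi_0\equiv1$. For $j\ge1$, let $\chi_j$ equal $0$ up to $(j+1)\gamma$, equal $1$ from $(j+2)\gamma$ on, and be linear in between. By monotonicity of $G$,
$$\sum_ja_j\chi_j\ge G\ \text{ on }[0,1],\qquad\sum_ja_j(1-j\gamma)\le\int_0^1G(u+3\gamma)\,du\le\int_0^1G+3\gamma G(1). \tag{8}$$

Alice sends the following parts, computed from disjoint sets of samples. Parts with $a_j=0$ or $\beta=0$ are omitted.

1. An unbinned index with $\ell=k^{2/3}$. Clipping its estimate to $[-1,1]$ gives a pilot estimate $\tilde\rho$. Write $\tilde s=\tilde\rho^2$.
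2. For each $j$, an index with $\ell=a_jk$, binned as in Lemma 3 with $x=j\gamma$ (unbinned if $j=0$). Let $Z_j$ be the estimate based on the true index.
3. The index of a small block, with $d=\lceil2k\beta/(1-\eta)^2\rceil$ and the search truncated as in Lemma 4.

By (1) and (8), this takes at most $(1+3\gamma G(1)+o(1))k$ nats.

Put $b(u)=\beta/(1-u+2\eta u)$ and $F(u)=\sum_ja_j\chi_j(u)+2u\,b(u)$. Both are continuous on $[0,1]$, and $F\ge a_0>0$. Consider the ideal estimate
$$\rho^\circ=\tilde\rho+\frac{\sum_ja_j\chi_j(\tilde s)(Z_j-\tilde\rho)+b(\tilde s)\tilde\rho\,(Q-\tilde s)}{F(\tilde s)} .$$
Since $s-\tilde s=2\tilde\rho(\rho-\tilde\rho)+(\rho-\tilde\rho)^2$, its error is
$$\rho^\circ-\rho=\frac{\sum_ja_j\chi_j(\tilde s)(Z_j-\rho)+b(\tilde s)\tilde\rho\,(Q-s)+b(\tilde s)\tilde\rho\,(\rho-\tilde\rho)^2}{F(\tilde s)} .$$
By independence, (6) and (7),
$$2k\,\mathbb E[(\rho^\circ-\rho)^2\mid\tilde\rho]=\frac{1-s}{F(\tilde s)^2}\left(\sum_ja_j\chi_j(\tilde s)^2+\frac{2\tilde s\,b(\tilde s)^2}{b(s)}\right)+o(1)+O\big(k(\rho-\tilde\rho)^4\big).$$
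The pilot satisfies $\mathbb E(\rho-\tilde\rho)^4=O(k^{-4/3})$. The main term is uniformly continuous in $(s,\tilde s)$, and at $\tilde s=s$ it is at most $(1-s)/F(s)$. Hence
$$2k\,\mathbb E(\rho^\circ-\rho)^2\le\frac{1-s}{F(s)}+o(1).$$

Bob evaluates the formula for $\rho^\circ$ with his decoded indices and clips the result to $[-1,1]$. Except with probability $e^{-\Omega(k^{2/3})}$, we have $|\tilde s-s|\le\gamma/2$. In that event, every binned index with $\chi_j(\tilde s)>0$ satisfies the hypothesis of Lemma 3. Decoding and search failures therefore add $o(1/k)$ to the risk.

Rescaling $k$ and letting $\gamma\to0$ slowly proves (2). These schemes satisfy the hypotheses of Lemma 2(b), which gives the binary case. ∎

**Remark 3 (The interactive benchmark).** If Bob may reply after the pilot, he sends $x=\max\{0,\gamma\lfloor\tilde s/\gamma\rfloor-\gamma\}$. Then $s-3\gamma\le x\le s$, except with probability $o(1/k)$. Alice applies Theorem 1 to fresh samples, with $\beta=0$ and $G(u)=\gamma+\frac{1-\gamma}{1-x}\mathbf 1\{u\ge x\}$. Letting $\gamma\to0$ slowly gives $2kR_\rho\le(1-s)^2+o(1)$, uniformly in $\rho$.

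## 6 Proof of the lower bounds (Theorem 2)

The main step is the following nonasymptotic inequality, proved in Section 8.

**Lemma 5.** *In the binary case, let $W$ take finitely many values and satisfy $I(W;\mathbf X)\le k$. Let $g(s)$ be the derivative of $I(W;\mathbf Y)/k$ with respect to $s=\rho^2$. Then $g$ is an allocation, and*
$$\mathrm I_F(\rho)\le\frac{2k}{V_g(\rho^2)}\qquad\text{for all }0<|\rho|<1 .$$

*Proof of Theorem 2.* By Lemma 2(a) with $\epsilon=k^{-2}$, we may assume that the schemes are binary and have finitely many messages. Replacing $k$ by $k+1$ does not affect the limits. From here on we use only $I(W;\mathbf X)\le k$.

Let $g_k$ be the allocations from Lemma 5. Monotonicity gives $g_k(u)\le1/(1-u)$. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing $g$. By Fatou's lemma, $g$ is an allocation.

We claim that whenever $0\ne\rho_k\to\rho\in(-1,1)$,
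$$\liminf V_{g_k}(\rho_k^2)\ge V_g(\rho^2). \tag{9}$$
For $\rho\ne0$, this is Fatou's lemma applied to (3). For $\rho=0$, fix $u\in(0,1)$. For large $k$, monotonicity gives $V_{g_k}(\rho_k^2)\ge(1-\rho_k^2/u)/g_k(u)$. Let $k\to\infty$ and then $u\to0$.

Lemmas 1 and 5 give
$$2k(R*\lambda_\delta)(\rho)\ge\left(\frac{\pi^2}{2k\delta^2}+\sup_{\substack{|\rho'-\rho|\le\delta\\ \rho'\neq0}}\frac1{V_{g_k}(\rho'^2)}\right)^{-1}.$$
With (9), this yields
$$\liminf\ 2k(R*\lambda_\delta)(\rho)\ge V_g(\rho^2), \tag{10}$$
which implies (4).

For (5), lower semicontinuity provides continuous functions $0\le p_m\uparrow p$ with compact support in $(-1,1)$. Put $q_m=(p_m-1/m)_+$, so that $q_m\uparrow p$ as well. By uniform continuity, $q_m*\lambda_\delta\le p_m\le p$ once $\delta$ is small. Hence
$$\int R\,p\ \ge\ \int R\,(q_m*\lambda_\delta)\ =\ \int(R*\lambda_\delta)\,q_m .$$
Apply (10) and Fatou's lemma, and then let $m\to\infty$. ∎

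## 7 Proofs of Theorems 3–5 and Corollary 1

### 7.1 Properties of allocations

**Lemma 6.** *Let $g$ be an allocation.*

*(a) For $0\le s<1$,*
$$V_g(s)\ge\int_s^1\frac1g\ge\frac{(1-s)^2}{\int_s^1g}.$$

*(b) The function $F_g(s)=(1-s)/V_g(s)$ is nondecreasing on $(0,1)$, and $\int_0^1F_g\le2$.*

*(c) Let $h$ be positive, bounded and nondecreasing on $(0,1)$, and define $V_h$ by (3). If $V_g\le cV_h$ on $(0,1)$, then $c\ge\int_0^1h$, with equality only if $g=h/c$ almost everywhere. If $h$ is constant on $[s_0,1)$, it suffices to assume $V_g\le cV_h$ on $(0,s_0]$.*

*Proof.* (a) For $s>0$, apply Chebyshev's inequality to $u^{-2}$ and $1/g(u)$ on $(s,1)$. The mean of $u^{-2}$ there is $1/s$, which gives the first inequality. For $s=0$ it follows from monotonicity. The second inequality is Cauchy–Schwarz.

(b) The ratio $V_g(s)/(1-s)$ is the mean of the nonincreasing function $1/g$ over $(s,1)$ with weight $u^{-2}$. It is therefore nonincreasing in $s$.

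The integral bound is Hardy's inequality for harmonic means. With $x=1-s$, part (a) and Cauchy–Schwarz give
$$F_g(1-x)\le\frac{x}{\int_0^x dy/g(1-y)}\le\frac4{x^3}\int_0^xy^2g(1-y)\,dy .$$
Integrate over $x$, using $\int_y^14x^{-3}dx\le2y^{-2}$.

(c) Let $\nu$ be the Stieltjes measure of the nondecreasing function $(uh(u))^2$, which vanishes at $0+$. By Tonelli's theorem,
$$\int_0^1\frac{h^2}g=\int\frac{V_g(s)}s\,\nu(ds)\le c\int\frac{V_h(s)}s\,\nu(ds)=c\int_0^1h .$$
Hence $(\int h)^2\le\int g\cdot\int h^2/g\le c\int h$. Equality forces $\int g=1$ and $g\propto h$.

For the last assertion, note that $V_h(s)/(1-s)$ is constant on $[s_0,1)$, while $V_g(s)/(1-s)$ is nonincreasing. ∎

### 7.2 Global versus local risk

*Proof of Theorem 3.* Pass to a subsequence on which $2k$ times the local risk tends to its lower limit, and apply Theorem 2. The global constraint gives $V_g(0)\le A$, so $g\ge1/A$ everywhere. Thus $\int_s^1g\le1-s/A$, and Lemma 6(a) gives
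$$V_g(s)\ge\frac{(1-s)^2}{1-s/A}.$$

For the upper bound at $\rho=0$, take $G\equiv1$ and $\beta=0$. Otherwise fix $0<x<\rho^2$ and take $\beta=0$ and
$$G(u)=\frac1A\quad(u<x),\qquad G(u)=\frac{1-x/A}{1-x}\quad(u\ge x). \tag{11}$$
This $G$ is nondecreasing and has integral $1$. By (2), the global risk is at most $(A+o(1))/(2k)$, and $2k$ times the local risk is at most $(1-\rho^2)(1-x)/(1-x/A)+o(1)$. Let $x\uparrow\rho^2$ slowly. ∎

**Remark 4.** Lemma 6(a) also gives $V_g(s)\ge(1-s)^2$. The target in Theorem 5(b) is thus the best that a tuned message can do. Equality at $\rho_0\ne0$ forces $g=0$ on $(0,\rho_0^2)$. Consequently, any sequence of schemes that is locally optimal at $\rho_0$ has local risk $\omega(1/k)$ at every $|\rho|<|\rho_0|$. The weakness noted in [HLPS19, Remark 1] is unavoidable.

### 7.3 Bayes risk

*Proof of Theorem 4.* The upper bound is Theorem 1 with $G\equiv1$ and $\beta=0$. For the lower bound, let $f$ be the density of $\rho^2$. For every allocation $g$, Tonelli's theorem gives
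$$\mathbb E_pV_g(\rho^2)=\int_0^1\frac{w(u)}{g(u)}\,du,\qquad w(u)=\frac1{u^2}\int_0^usf(s)\,ds=\int_0^1zf(uz)\,dz .$$
Taking $g\equiv1$ shows that $\int w=\mathbb E_p[1-\rho^2]$. Since $f$ is nonincreasing, so is $w$. By the Chebyshev and Cauchy–Schwarz inequalities,
$$\int\frac wg\ge\int w\cdot\int\frac1g\ge\int w .$$
Now apply (5) along a subsequence that attains the lower limit of $2k$ times the Bayes risk.

If $p\propto|\rho|^\alpha$, then $f(s)\propto s^{(\alpha-1)/2}$, which is nonincreasing for $\alpha\le1$. For $\alpha>1$, use (11) with $A=2$. Then $2k$ times the Bayes risk is at most
$$2\,\mathbb P(\rho^2<x)+\frac{1-x}{1-x/2}\,\mathbb E_p[1-\rho^2]+o(1).$$
Here $\mathbb P(\rho^2<x)=x^{(\alpha+1)/2}$ is of smaller order than $x$. A sufficiently small fixed $x$ therefore gives a strict improvement. ∎

### 7.4 The price of adaptation

*Proof of Theorem 5.* We begin with the lower bounds. Let $c=\liminf C_k(v)$. Applying Theorem 2 to nearly optimal schemes gives an allocation with $V_g(\rho^2)\le c\,v(\rho)$ for $|\rho|<r$.

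For (a), the monotonicity in Lemma 6(b) and the continuity of $v$ show that the integrand of $N(v)$ is at most $cF_g(u)$. Hence $N(v)\le2c$.

For (b), fix $0<s_0<r^2$ and take
$$h(u)=\frac1{1-u^2}\quad(u<s_0),\qquad h(u)=\frac1{1-s_0}\quad(u\ge s_0).$$
Direct integration gives $V_h(s)=(1-s)^2$ for $s\le s_0$. Lemma 6(c) then gives $c\ge\int h=1+\operatorname{artanh}s_0$. Let $s_0\uparrow r^2$.

For the upper bounds, call the left side of (1) the *cost* of $(G,\beta,\eta)$. It is linear in $(G,\beta)$. After normalization, Theorem 1 shows that $C_k(v)$ is at most the cost plus $o(1)$, provided that
$$G(s)+\frac{2\beta s}{1-s+2\eta s}\ge\frac{1-s}{v(\rho)}\qquad(|\rho|\le r). \tag{12}$$
Taking $\beta=0$ and $G$ equal to the integrand of $N(v)$ proves the upper bound in (a).

For (b), put $\Delta=1-r^2$. If $\Delta\ge0.1$, then (a) suffices, because
$$N(v)-\operatorname{artanh}r^2=1+\tfrac12\ln\frac1{1-r^4}\le1+\tfrac12\ln\frac1{0.19}<2 .$$
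If $\Delta<0.1$, take $\beta=\frac12$, $\eta=\Delta/4$, and
$$G(u)=1+\frac1{1-u}-\frac1{1-u+2\eta}\quad(u\le r^2),\qquad G(u)=G(r^2)\quad(u>r^2).$$
This $G$ is nondecreasing. Condition (12) holds because
$$1+\frac s{1-s+2\eta s}=\frac{1+2\eta s}{1-s+2\eta s}\ge\frac1{1-s+2\eta}.$$
The first term of the cost is
$$\int_0^1G=1+\ln\frac{\Delta+2\eta}{\Delta(1+2\eta)}+\frac{2\eta}{\Delta+2\eta}\le\frac43+\ln\frac32 .$$
Since $\eta<1/40$, we have $2\eta\ln(1/\eta)+\eta\le\frac12$. This implies
$$\ln(1/\eta)-1+\eta\le(1-\eta)^2\left(\ln(1/\eta)-\tfrac12\right),$$
so the second term is at most $\frac12\ln(4/\Delta)-\frac14$. The total cost is less than $\frac12\ln(1/\Delta)+2.19$. On the other hand,
$$2+\operatorname{artanh}r^2=\tfrac12\ln(1/\Delta)+2+\tfrac12\ln(2-\Delta)>\tfrac12\ln(1/\Delta)+2.32 .$$
This proves (b).

It remains to check that the constants in (a) are best possible. For $v\equiv1$ we have $N(v)=1$, and $C_k(v)\ge1-o(1)$ because $V_g(0)\ge1$. For the curve in (b), the ratio $(2+\operatorname{artanh}r^2)/N(v)$ tends to $\frac12$ as $r\to1$. ∎

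### 7.5 Hamming distance

*Proof of Corollary 1.* For the upper bound, append $n$ equal coordinates to both inputs. Using public coins, repeatedly select a uniform coordinate and multiply both entries by a common uniform sign. This generates the binary source with $\rho=1-D/n\in[0,r]$, where $r=1-1/\Lambda$. Output $\hat D=n(1-\hat\rho)$. By Theorem 5(b), and since $2\operatorname{artanh}r^2\le\ln\Lambda$,
$$\mathbb E(\hat D/D-1)^2=\frac{R_\rho}{(1-\rho)^2}\le\frac{(1+\rho)^2}{2k}\big(2+\operatorname{artanh}r^2+o(1)\big)\le\frac{\ln\Lambda+4+o(1)}k .$$

For the lower bound, suppose that $K(\varepsilon,\Lambda)\le k:=\kappa/\varepsilon^2$ along a sequence $\varepsilon\to0$. Take $n=\lceil\varepsilon^{-3}\rceil$ and make all coins public. There are finitely many deterministic encoders. By convexity of the loss, we may assume that Bob uses the coins only through the encoder they select. Let $W$ consist of this encoder and Alice's message. On the binary source $I(W;\mathbf X)\le k$, so the proof of Theorem 2 applies.

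Let $\hat\rho$ be $1-2\hat D/n$, clipped to $[-1,1]$. Uniformly on compact subsets of $0<\rho<1-2/\Lambda$, the promise fails with probability exponentially small in $n$. Therefore $\sqrt{R_\rho}\le\varepsilon(1-\rho)+O(n^{-1/2})$. We obtain an allocation with
$$V_g(s)\le2\kappa(1-\rho)^2\le\frac\kappa2\cdot\frac{(1-s)^2}s\qquad\text{for }0<s<(1-2/\Lambda)^2 .$$
Fix $s_0$ in this range and take
$$h(u)=\frac u{2(1-u)}\quad(u<s_0),\qquad h(u)=\frac{s_0}{1-s_0}\quad(u\ge s_0).$$
Then $V_h(s)=(1-s)^2/s$ for $s\le s_0$, and $\int h=\frac12\ln\frac1{1-s_0}+\frac{s_0}2$. Lemma 6(c) gives $\kappa\ge\ln\frac1{1-s_0}$. Letting $s_0\uparrow(1-2/\Lambda)^2$ yields $\kappa\ge\ln(\Lambda/4)$. ∎

## 8 Proof of the Fisher information inequality

We prove Lemma 5. If $W$ is independent of $\mathbf X$, then $g$ and $\mathrm I_F$ vanish, so assume otherwise. By symmetry take $\rho=e^{-t}$ with $t>0$. Set
$$u_0(w,x)=\mathbb P(W=w\mid\mathbf X=x),\qquad u_t=e^{tL}u_0 .$$
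Then $u_t(w,y)=\mathbb P(W=w\mid\mathbf Y=y)>0$. We omit the subscript $t$.

For a function $\phi(w,y)$, write $\langle\phi\rangle=2^{-n}\sum_{w,y}\phi(w,y)$. Orient the edges of the cube arbitrarily. On an edge, let $\nabla\phi$ be the difference of the two values of $\phi$, and let $\bar\phi$ be their average. Let $\mathcal S$ denote $2^{-n-1}$ times the sum over messages and edges. Summation by parts reads
$$\langle\phi\,L\psi\rangle=-\mathcal S[\nabla\phi\,\nabla\psi]. \tag{13}$$

### 8.1 The allocation is nondecreasing

We have $I(W;\mathbf Y)=H(W)+\langle u\ln u\rangle$ and $\partial_tu=Lu$. By (13), the entropy production is
$$\sigma(t):=-\frac d{dt}I(W;\mathbf Y)=\mathcal S[\nabla u\,\nabla\ln u].$$
Since $s=e^{-2t}$, the definition of $g$ gives
$$\sigma(t)=2ks\,g(s). \tag{14}$$
In particular $g\ge0$. Also $\int_0^1g=I(W;\mathbf X)/k\le1$.

The contribution of an edge to $\sigma$ is proportional to $\Psi(a,b)=(a-b)\ln(a/b)$, where $a$ and $b$ are the values of $u$ at its ends. The function $\Psi$ is jointly convex. Fix a direction $i$ and run the semigroup for a further time $\tau$, one coordinate at a time.

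Noise in the other coordinates averages the pairs $(a,b)$ over edges in direction $i$. By Jensen's inequality, it cannot increase their total contribution. Noise in coordinate $i$ replaces a pair $(m+z,m-z)$ by $(m+e^{-\tau}z,m-e^{-\tau}z)$. We have
$$\Psi(m+z,m-z)=4z\operatorname{artanh}(z/m),$$
and $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$. This step therefore multiplies the contribution by at most $e^{-2\tau}$.

Summing over $i$ gives $\sigma(t+\tau)\le e^{-2\tau}\sigma(t)$. By (14), $g$ is nondecreasing.

### 8.2 Decay of Fisher information

Let $M=Lu/u$ be the score for the parameter $t$. The corresponding Fisher information is
$$J(t)=\langle(Lu)^2/u\rangle=s\,\mathrm I_F(\rho).$$
Both $J$ and $\sigma$ are positive, because the invertible operator $e^{tL}$ keeps nonconstant functions nonconstant. By (13),
$$J=\langle M\,Lu\rangle=-\mathcal S[\nabla u\,\nabla M]. \tag{15}$$
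Differentiating the definition of $J$ and using $Lu=uM$, we get
$$J'=\langle2M\,L(uM)-M^2Lu\rangle=-\mathcal S\big[2\nabla M\,\nabla(uM)-\nabla(M^2)\,\nabla u\big].$$
On each edge, $\nabla(uM)=\bar u\,\nabla M+\bar M\,\nabla u$ and $\nabla(M^2)=2\bar M\,\nabla M$. Therefore
$$J'=-2\,\mathcal S\big[\bar u\,(\nabla M)^2\big]. \tag{16}$$

The logarithmic mean of two positive numbers is at most their arithmetic mean, so $(\nabla u)^2/\bar u\le\nabla u\,\nabla\ln u$. Applying Cauchy–Schwarz to (15), and then using (16), gives
$$J^2\le\mathcal S\left[\frac{(\nabla u)^2}{\bar u}\right]\mathcal S\big[\bar u(\nabla M)^2\big]\le-\frac{\sigma J'}2 .$$
This is the hypercube counterpart of the decay inequality in [ID20]. It says that $(1/J)'\ge2/\sigma$.

Integrate from $\epsilon$ to $t$, drop the positive term $1/J(\epsilon)$, and let $\epsilon\to0$. Substituting $z=e^{-2\tau}$ and using (14), we obtain
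$$\frac1{\mathrm I_F(\rho)}=\frac s{J(t)}\ge2s\int_0^t\frac{d\tau}{\sigma(\tau)}=\frac s{2k}\int_s^1\frac{dz}{z^2g(z)}=\frac{V_g(s)}{2k}.$$
This proves Lemma 5. ∎
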